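# Sequential Convex Programming for Exact Chance Constraints: Noise-Uniform Guarantees with Gaussian Disturbances and Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract—** The convergence theorem of Lew, Bonalli and Pavone for chance-constrained trajectory optimization concerns a Gaussian surrogate of the problem and gives no rate. We give a sequential convex programming algorithm with quantitative guarantees for the true probabilities of a nonlinear system. We assume additive nondegenerate Gaussian noise of level $\sigma\le1$, smooth dynamics and cost with known derivative and stability bounds, unsafe sets that are finite disjoint unions of convex pieces, and a feasible initial guess. With any prescribed confidence, all iterates satisfy the chance constraints and all cluster points satisfy the Fritz John conditions. An $\varepsilon$-stationary point of the risk-allocation form of the problem is reached after $O(\varepsilon^{-2})$ convex subproblems. This bound is uniform in $\sigma$ and in the shapes of the pieces, and at most logarithmic in their number and in the inverse risk $1/\delta$. When $\sigma$ is below a threshold of order $(\log(1/\delta))^{-1/2}$, the total running time in a standard oracle model is polynomial in the problem parameters, $1/\varepsilon$ and $\log(1/\sigma)$, with no further dependence on $\delta$.

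## I. INTRODUCTION

A robot that plans under uncertainty must limit its probability of failure. For a random trajectory $y$, an unsafe set $U$ and a risk level $\delta$, this requirement is the chance constraint $\Pr(y\in U)\le\delta$. With nonlinear dynamics, this probability has no closed form and is nonconvex in the controls. In safety-critical tasks it is also too small to estimate by direct simulation.

One family of methods replaces the probability by a tractable expression. Examples are Gaussian half-space bounds with risk allocation [1], [2], upper bounds on collision risk [3], confidence tubes [4], and large-deviation approximations [5]. Their output solves the substitute problem, so it may be conservative or unsafe for the original one.

A second family uses simulation. It includes the scenario approach [6], Monte Carlo sequential convex approximation [7], and policy optimization with safe iterates [8]. Direct simulation needs about $1/\delta$ trajectories to observe one violation. Smaller sample sizes are known for problems with heavy tails [9] or an asymptotic scaling structure [10].

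Sequential convex programming (SCP) is a standard tool for nonconvex trajectory optimization. For explicitly given nonlinear programs, it has variants with feasibility guarantees [11], and variants whose iterates converge under tameness and a constraint qualification [12]. Lew, Bonalli and Pavone [1] apply SCP to a surrogate built from linearized covariances, Boole's inequality and signed distances. Their Theorem 2 states that a subsequence of the iterates converges to a point satisfying the first-order conditions of this surrogate, with a cost multiplier that may vanish. It assumes $C^1$ constraints, solvable subproblems with linearly independent active gradients, bounded iterates, and eventually decreasing step lengths. The limit can violate the true chance constraint by a power of $1/\delta$ (Section VII).

We prove a quantitative counterpart of that theorem for the original problem. The difficulty is uniformity in the noise level $\sigma$. Near a constraint, the gradient of the log-probability has order $1/\sigma$, while its Hessian can have order $1/\sigma^2$. General smooth optimization bounds therefore lose a factor $1/\sigma$.

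Our contributions, all for the additive Gaussian model of Section II, are the following.

1) We show that the log-probability of a convex event lies below its tangent up to a quadratic term of order $1/\sigma$, provided that the event is not too rare. No smoothness of the event's boundary is needed.

2) We use this inequality to build an SCP algorithm whose subproblems always have a solution. From a feasible start, its iterates satisfy the true chance constraints with prescribed confidence.

3) We prove that its cluster points are Fritz John points of the original problem, with an iteration bound that is uniform in $\sigma$. Under an explicit small-noise condition, the total running time is polynomial and does not otherwise depend on $\delta$.

To our knowledge, neither complexity bound was known for exact chance constraints with nonlinear dynamics. Our hypotheses are not implied by those of [1]. In particular, we need a feasible initial guess and a known constant $L$, and we do not treat general nonlinear programs.

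Several ingredients are classical. For linear dynamics, our inequality follows from Prékopa's theorem [13], and log-concavity has been used in control of linear systems [14]. Applying the Prékopa–Leindler inequality with a vanishing parameter is an idea of Bobkov and Ledoux [15]. The outer iteration combines inner approximation [16] with the method of centers [17]. Gradients are computed by the score-function formula [18], and small probabilities by log-concave integration [19], [20].

Section II states the problem and Section III collects the tools. Section IV bounds the exact constraints, and Section V presents the algorithm. Section VI contains the main theorem and Section VII gives examples. The longer proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For $y=(y_1,\dots,y_N)$ with $y_k\in\mathbb R^n$, we set $|y|_\infty=\max_k|y_k|$. The projection onto $Z$ is $\Pi_Z$, and $\Phi$ is the standard normal distribution function.

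## II. PROBLEM DEFINITION

The decision variable $z$, for instance a sequence of feedforward inputs, ranges over a compact convex set $Z\subset\mathbb R^p$. The trajectory $y\in\mathbb R^D$, $D=Nn$, obeys

$$y_k=F_k(y_1,\dots,y_{k-1},z)+\sigma w_k,\qquad k=1,\dots,N,\tag{1}$$

where the $w_k$ are independent standard Gaussian vectors and $0<\sigma\le1$. We write $r(y,z)=y-F(y,z)$, so that (1) reads $r=\sigma w$. The noise-free trajectory is $\bar y(z)$.

**Problem 1.** Original Chance-Constrained Problem

$$\min_{z\in Z}\ c(z)\qquad\text{s.t.}\qquad \Pr(y\in U_l)\le\delta_l,\quad l=1,\dots,m.$$

Here $c$ is the expected cost, $\delta_l\in(0,1)$, and $\delta=\min_l\delta_l$. Up to a null set, $U_l$ is the disjoint union of convex sets $C_i$, $i\in I_l$, of positive volume. We call these sets *pieces*. The index sets $I_l$ partition $\{1,\dots,M\}$.

**Assumption 1.** *The map $F$ is $C^2$, and a constant $L\ge1$ is known such that, for all $y,y'\in\mathbb R^D$, $z,z'\in\mathbb R^p$ and $\xi\in\mathbb R^{D+p}$,*

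$$\|\nabla_zF\|\le L,\qquad \sum_k|\nabla^2F_k[\xi,\xi]|\le L|\xi|^2,\tag{2a}$$

$$|y-y'|\le L\big(|r(y,z)-r(y',z')|+|z-z'|\big),\tag{2b}$$

$$L^{-1}|y-y'|_\infty\le|r(y,z)-r(y',z)|_\infty\le L|y-y'|_\infty.\tag{2c}$$

Such an $L$ exists whenever $F$ has bounded first and second derivatives. It may grow with $N$, but it does not for a contracting closed loop. Indeed, if $F_k=f(y_{k-1},z_k)$ with $\|\nabla_yf\|\le\varkappa<1$ and $\|\nabla_zf\|,\|\nabla^2f\|\le L_f$, then $L=\max\{2,L_f\}/(1-\varkappa)$ works.

A fixed positive definite noise covariance reduces to (1) by a linear change of coordinates. Gaussian parameters that enter the dynamics nonlinearly can be included as extra blocks of $y$.

## III. PRELIMINARIES

The map $r(\cdot,z)$ is triangular with Jacobian determinant one. Hence $y$ has density $(2\pi\sigma^2)^{-D/2}e^{-S}$, where

$$S(y,z)=\frac{|r(y,z)|^2}{2\sigma^2}.$$

For a measurable set $A$ of positive volume, let $\mathbb E_A$ be the expectation conditional on $y\in A$, and define

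$$P_A(z)=\Pr(y\in A),\qquad R_A(z)=\sqrt{n+\log\big(N/P_A(z)\big)}\ \ge1.$$

The number $R_A$ measures how many standard deviations are needed to reach $A$.

**Lemma 1.** *Under Assumption 1, $P_A$ is positive and $C^2$, and the following hold.*

1) *$\mathbb E_A|w|_\infty^2\le4R_A^2$.*
2) *$\sigma\nabla\log P_A=\mathbb E_A[\nabla_zF^\top w]$, and this vector has norm at most $2LR_A$. Consequently $\sigma R_A$ is $L$-Lipschitz.*
3) *$\|\nabla^2P_A\|\le7L^2R_A^2P_A/\sigma^2$.*
4) *If $|y-\bar y(z)|_\infty\ge b$ for all $y\in A$, then $\sigma R_A(z)\ge b/(2L)$.*

The proof is in Appendix B. Convexity enters through the Prékopa–Leindler inequality [13]: if $0<t<1$ and nonnegative measurable functions satisfy $h((1-t)y+ty')\ge f(y)^{1-t}g(y')^t$ for all $y,y'$, then $\int h\ge(\int f)^{1-t}(\int g)^t$. We use its limit as $t\to0$.

**Lemma 2.** *Let $K$ be a compact convex set of positive volume. Let $S_0$ be $C^2$, and let $S_1$ and $b$ be continuous, with*

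$$S_1(y')\ge S_0(y)+\nabla S_0(y)\cdot(y'-y)+b(y)\qquad\text{for all }y,y'\in K.$$

*Set $J_i=\int_Ke^{-S_i}$, and let $\mathbb E_0$ be the expectation for the density $e^{-S_0}/J_0$ on $K$. Then $\log J_1\le\log J_0-\mathbb E_0b$.*

*Proof.* By Taylor's formula and the hypothesis, there is a constant $C_0$ such that, for $y,y'\in K$,

$$S_0((1-t)y+ty')\le(1-t)S_0(y)+tS_1(y')-tb(y)+C_0t^2.$$

Apply the Prékopa–Leindler inequality to the restrictions to $K$ of $f=e^{-S_0+tb/(1-t)}$, $g=e^{-S_1}$ and $h=e^{-S_0+C_0t^2}$. Jensen's inequality gives $\int f\ge J_0e^{t\mathbb E_0b/(1-t)}$. Therefore

$$\log J_0+C_0t^2\ge(1-t)\log J_0+t\,\mathbb E_0b+t\log J_1.$$

Rearrange, divide by $t$ and let $t\to0$. $\square$

For the running time only, we use the following known result.

**Fact 1** ([19]; see also [20, Theorems 1.6–1.8]). *Let a convex function $S_0:\mathbb R^D\to\mathbb R\cup\{\infty\}$ be given by an evaluation oracle, and let $\mu\propto e^{-S_0}$ be a probability measure. Suppose that we know a ball of radius $r_1$ inside a sublevel set of $\mu$-measure at most $1/8$, and a bound $r_2^2$ on the second moment of $\mu$ about its center. In time polynomial in $D$, $q$, $1/\tau$ and $\log(2+r_2/r_1)$, one can estimate $\int e^{-S_0}$ within a factor $e^{\pm\tau}$ with probability $3/4$, and draw $q$ points whose joint law is within total variation $1/10$ of $\mu^{\otimes q}$.*

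## IV. EXACT PROBLEM REFORMULATION

### A. Polytopic and Obstacle Avoidance Constraints

The complement of a polytope $\{Hy\le h\}$ is the disjoint union of the convex sets

$$\{H_1y\le h_1,\ \dots,\ H_{i-1}y\le h_{i-1},\ H_iy>h_i\}.$$

Disjoint convex obstacles are already pieces, and a finite union of polytopes can be cut into disjoint convex cells. In all these cases, Boole's inequality is not needed. For overlapping convex obstacles that are not cut, our results apply to the sum of their exact probabilities.

Write $P_i=P_{C_i}$ and $R_i=R_{C_i}$. Problem 1 is then equivalent to the following.

**Problem 2.** Exact Deterministic Formulation

$$\min_{z\in Z}\ c(z)\qquad\text{s.t.}\qquad G_l(z):=\sigma\log\Big(\frac1{\delta_l}\sum_{i\in I_l}P_i(z)\Big)\le0,\quad l=1,\dots,m.$$

The factor $\sigma$ gives $G_l$ the units of a distance, like the signed-distance constraints of [1].

### B. Tangent Bounds for Convex Pieces

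In [1, Proposition 1], convexity of an obstacle makes the linearized signed distance conservative. The next result is the analogue for the true probability. Set

$$a=\frac1{32L^5},\qquad \Delta=\frac aL.$$

**Proposition 1.** *Let Assumption 1 hold, let $C$ be convex with positive volume, and suppose that $\sigma R_C(z)\le2a$. Then, for $|d|\le\Delta$,*

$$\log P_C(z+d)\le\log P_C(z)+\nabla\log P_C(z)\cdot d+\frac{20L^7R_C(z)}{\sigma}|d|^2.\tag{3}$$

The density of $y$ need not be log-concave, but it is log-concave on a box around $\bar y(z)$ whose size does not depend on $\sigma$. We apply Lemma 2 on this box and bound the second derivative of the contribution from outside. The proof is in Appendix C.

To cover all pieces and all noise levels, define

$$R_0=2\sqrt{n+\log\frac{7L^2NM}{a^2\delta}},\qquad \bar R=\max\{R_0,a/\sigma\}.$$

We call

$$\sigma R_0\le a\tag{4}$$

the *small-noise condition*. Let $\kappa=1$ if (4) holds and $\kappa=R_0^2$ otherwise, and set $\Lambda=512L^7\kappa$.

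**Proposition 2.** *Under Assumption 1, for every piece, every $z$ and every $|d|\le\Delta$,*

$$P_i(z+d)\le P_i(z)\exp\Big(\nabla\log P_i(z)\cdot d+\frac{\Lambda R_i(z)}\sigma|d|^2\Big)+\frac\delta M|d|^2.\tag{5}$$

*If $R_i(z)>2\bar R$, then also*

$$P_i(z+d)\le2P_i(z)+\frac{2\delta}M|d|^2.\tag{6}$$

*Proof.* Write $R=R_i(z)$. By Lemma 1, $R_i$ differs from $R$ by at most $a/\sigma$ on the ball of radius $\Delta$ around $z$. If $R\le2a/\sigma$, then (5) follows from (3).

Suppose that $2a/\sigma<R\le2\bar R$. Then $\bar R=R_0>a/\sigma$, so $\kappa=R_0^2$ and $R/\sigma\le2R_0^2/a=64L^5\kappa$. On the ball $R_i\le3R/2$, and therefore

$$\nabla^2\log P_i\preceq\frac{\nabla^2P_i}{P_i}\preceq\frac{16L^2R^2}{\sigma^2}I\preceq\frac{2\Lambda R}\sigma I.$$

This gives (5).

Finally, suppose that $R>2\bar R$. On the ball $R_i\ge\bar R\ge a/\sigma$. Using $P_i=Ne^ne^{-R_i^2}$, $xe^{-x}\le e^{-x/2}$ and $xe^{-x/4}\le2$, we obtain

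$$\|\nabla^2P_i\|\le\frac{7L^2Ne^n}{a^2}\bar R^2e^{-\bar R^2/2}\le\frac{14L^2Ne^n}{a^2}e^{-R_0^2/4}=\frac{2\delta}M.$$

Taylor's formula and $1+x\le e^x$ give (5). Adding the Taylor bounds at $z+d$ and $z-d$, and using $P_i(z-d)\ge0$, gives (6). $\square$

## V. CONVEX SUBPROBLEMS AND SEQUENTIAL CONVEX PROGRAMMING

The algorithm linearizes each $\log P_i$ separately and keeps their sum of exponentials inside the subproblem. It only needs approximate data. Set $\omega=2\Lambda$ and $\eta=e^{-4\bar R^2}$, and note that $\eta\le\delta/M$.

**Definition V.1.** For $0<\tau\le1/8$, a *$\tau$-accurate linearization* at $z$ consists of a vector $\hat g$, a set $V\subset\{1,\dots,M\}$ of *visible* pieces, and pairs $(\hat P_i,\hat\ell_i)$, $i\in V$, such that

$$|\hat g-\nabla c(z)|\le\tau,\qquad P_i(z)\le\tau\eta\quad(i\notin V),$$

$$P_i(z)\le\hat P_i\le e^\tau P_i(z),\qquad|\hat\ell_i-\sigma\nabla\log P_i(z)|\le\tau R_i(z)\quad(i\in V).$$

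Let $\hat R_i=(n+1+\log(N/\hat P_i))^{1/2}$, so that $R_i\le\hat R_i\le\sqrt2R_i$. Define the convex functions

$$\begin{aligned}
\hat c(d)&=\hat g\cdot d+\tau^2+\omega|d|^2,\\
m_i(d)&=\sigma\log(\hat P_i/\delta_l)+\hat\ell_i\cdot d+\hat R_i(\tau^2+\omega|d|^2)+4\sigma\tau,\qquad i\in I_l\cap V,\\
\hat G_l(d)&=\sigma\log\sum_{i\in I_l\cap V}e^{m_i(d)/\sigma}.
\end{aligned}$$

A constraint with no visible piece is omitted.

**Problem 3.** Convex Subproblem at $z$

$$\min_{d\in Z-z}\ \Theta(d):=\max\{\hat c(d),\hat G_1(d),\dots,\hat G_m(d)\}.$$

This problem always has a solution, since $\Theta$ is continuous and $Z$ is compact.

**Algorithm 1** SCP with Exact Chance Constraints

**Input:** initial guess $z^0$, confidence parameter $\beta\in(0,1)$. For $j=0,1,\dots$:

1. Set $\tau_j=1/(j+8)$.
2. Compute a linearization at $z^j$ that fails to be $\tau_j$-accurate with conditional probability at most $\beta/((j+1)(j+2))$.
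3. Find $d^j\in Z-z^j$ whose value $\theta_j=\Theta(d^j)$ is within $\tau_j$ of the optimum of Problem 3.
4. If $\theta_j<0$, set $z^{j+1}=z^j+d^j$. Otherwise set $z^{j+1}=z^j$.
5. Record $s_j=\max\{0,-\theta_j\}$ and $\varepsilon_j=\sqrt{8\omega(s_j+7\tau_j)}$.

## VI. CONVERGENCE GUARANTEES

### A. Necessary Conditions for Optimality

**Definition VI.1.** A feasible point $z$ is a *Fritz John point* if there is a nonzero $(\alpha,\lambda)\ge0$ such that $\lambda_lG_l(z)=0$ for all $l$ and

$$\Big(\alpha\nabla c(z)+\sum_l\lambda_l\nabla G_l(z)\Big)\cdot(z'-z)\ge0\qquad\text{for all }z'\in Z.$$

It is a *KKT point* if one can take $\alpha=1$.

Every local minimizer is a Fritz John point. A Fritz John point is a KKT point under the Mangasarian–Fromovitz condition (MFCQ): some $z'\in Z$ satisfies $\nabla G_l(z)\cdot(z'-z)<0$ for all active $l$.

We measure approximate stationarity in the risk-allocation form of the problem, in which piece $i\in I_l$ receives a share $\pi_i$ of the budget $\delta_l$.

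**Definition VI.2.** A feasible point $z$ is *$\varepsilon$-stationary* if there are $\alpha\ge0$ and $\zeta\in\mathbb R^M_+$ with $\alpha+\sum_i\zeta_iR_i(z)=1$ such that

$$v=\alpha\nabla c(z)+\sigma\sum_i\zeta_i\nabla\log P_i(z),\qquad\gamma=\sigma\sum_l\sum_{i\in I_l}\zeta_i\log\frac{\delta_l\pi_i}{P_i(z)}\tag{7}$$

satisfy $|z-\Pi_Z(z-v)|\le\varepsilon$ and $\gamma\le\varepsilon^2$. Here $\lambda_l=\sum_{i\in I_l}\zeta_i$ and $\pi_i=\zeta_i/\lambda_l$. Terms with $\zeta_i=0$ are omitted.

The weights $R_i$ in the normalization match the gradient bound of Lemma 1. Let $\pi_i^\circ=P_i/\sum_{k\in I_l}P_k$ be the actual shares, and let $\mathrm{KL}_l=\sum_{i\in I_l}\pi_i\log(\pi_i/\pi_i^\circ)$. Then

$$\gamma=\sum_l\lambda_l|G_l(z)|+\sigma\sum_l\lambda_l\mathrm{KL}_l\ \ge0.\tag{8}$$

If each constraint has one piece, Definition VI.2 is the usual approximate Fritz John condition. In general, $\gamma=0$ forces $G_l=0$ and $\pi=\pi^\circ$ wherever $\lambda_l>0$. Then $v$ equals $v^\circ:=\alpha\nabla c+\sum_l\lambda_l\nabla G_l$. So the $0$-stationary points are exactly the Fritz John points.

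**Remark 1.** With several pieces per constraint, our noise-uniform rate concerns $v$. Passing to $v^\circ$ costs a factor that depends on $\sigma$. Indeed, by (7) and (8), both $\sum_l\lambda_l\sum_{I_l}\pi_iR_i^2$ and $\sum_l\lambda_l\sum_{I_l}\pi_i^\circ R_i^2$ are at most $R_0^2+\gamma/\sigma$. Since $\sum_{I_l}(\sqrt{\pi_i}-\sqrt{\pi_i^\circ})^2\le\mathrm{KL}_l$, Lemma 1 and the Cauchy–Schwarz inequality give $|v-v^\circ|\le6LR_0\,\varepsilon/\sqrt\sigma$ whenever $\varepsilon^2\le\sigma$.

### B. Assumptions and Main Result

**Assumption 2.** *The gradient of $c$ is $L$-Lipschitz on $Z$, and one can sample an unbiased estimator of $\nabla c(z)$ of norm at most $L$.*

After enlarging $L$, this holds for the expectation of any cost with bounded first and second derivatives. One differentiates the cost along a simulated trajectory.

**Assumption 3.** *The initial guess $z^0$ is feasible for Problem 1.*

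By Lemma 1, it suffices that $\bar y(z^0)$ has $|\cdot|_\infty$-distance at least $2L\sigma\sqrt{n+\log(N/\delta)}$ from the unsafe sets.

**Assumption 4.** *The maps $F$ and $\nabla F$ can be evaluated. The pieces and $Z$ have separation oracles, and each contains a known ball of radius $1/B$, where $B\ge1$. The set $Z$ has diameter at most $B$, and the centers of the balls in the pieces are within distance $B$ of $\bar y(z)$ for all $z\in Z$.*

Assumption 4 is used only for the running time. We count oracle calls, random draws and elementary operations on real numbers.

**Lemma 3.** *Under Assumptions 1 and 2, finitely many simulations yield a $\tau$-accurate linearization with probability at least $1-\beta'$, for any $\beta'\in(0,1)$. If Assumption 4 and (4) also hold, such a linearization can be computed in time polynomial in $D$, $p$, $M$, $L$, $1/\tau$ and $\log(B/(\sigma\beta'))$.*

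The proof is in Appendix D. We can now state the main result.

**Theorem 1** (Convergence guarantees). *Let Assumptions 1–3 hold, let $0<\sigma\le1$, and set $\Gamma=c(z^0)-\min_Zc$. With probability at least $1-\beta$, Algorithm 1 has all of the following properties.*

1) *Every $z^j$ satisfies the chance constraints of Problem 1, and $c(z^j)$ is nonincreasing.*

2) *Every $z^j$ is $\varepsilon_j$-stationary, and $\varepsilon_j\to0$. Every cluster point is a Fritz John point of Problem 1, and is a KKT point if it satisfies MFCQ.*

3) *For every $\varepsilon>0$, we have $\varepsilon_j\le\varepsilon$ for some*
$$j<2\left\lceil\frac{2^{13}L^7\kappa\,(\Gamma+7)}{\varepsilon^2}\right\rceil.\tag{9}$$
*Here $\kappa=1$ under (4), and $\kappa=O(n+\log(LNM/\delta))$ for every $\sigma\le1$.*

4) *If Assumption 4 and (4) hold, these iterations can be implemented in total time polynomial in $D$, $p$, $M$, $L$, $\Gamma$, $1/\varepsilon$ and $\log(B/(\sigma\beta))$.*

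*Proof.* See Appendix A. $\square$

For a fixed system, condition (4) permits risks that are exponentially small in $1/\sigma^2$. Direct simulation needs exponentially many trajectories to detect such risks.

The cost multiplier can also be bounded below uniformly in the noise. For this, it is enough that the noise-free problem is regular.

**Corollary 1.** *Fix $F$, $c$, $Z$ and the pieces, with Assumptions 1 and 2 in force. Suppose that for every $z\in Z$ whose trajectory $\bar y(z)$ avoids the interiors of the pieces, there is $z'\in Z$ with*

$$\nu\cdot\nabla\bar y(z)(z'-z)>0\tag{10}$$

*for every unit outer normal $\nu$ at $\bar y(z)$ of every piece whose closure contains $\bar y(z)$. Then there are $\alpha_0,\varepsilon_*>0$, independent of $\sigma$ and the $\delta_l$, with the following property. If $\max_l\delta_l\le1/2$, $\sigma^2\log(1/\delta)\le\varepsilon_*$ and $\varepsilon\le\varepsilon_*$, then every multiplier in Definition VI.2 has $\alpha\ge\alpha_0$.*

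The proof is in Appendix E. Dividing the multipliers by $\alpha$ turns (9) into a noise-uniform bound for approximate KKT points. Condition (10) can fail where two pieces touch; Theorem 1 does not require it.

## VII. RESULTS: ANALYTICAL EXAMPLES

The following scalar systems all satisfy Assumption 1.

*The surrogate can be unsafe by a power of the risk.* Let $y_1=\sigma w_1$ and $y_2=z+\phi(y_1)+\sigma w_2$, with $\phi(t)=t+1-\cos t$. We maximize $z\in[-1,0]$ subject to $\Pr(y_2\ge0)\le\delta$. Fix $0<h<a$ and take $\delta=\Phi(-h/(\sqrt2\sigma))$. As $\sigma\to0$ we have $\sigma R_0\to h$, so (4) holds for small $\sigma$.

The linearized variance of $y_2$ is $2\sigma^2$, so the only Fritz John point of the surrogate in [1] is $z=-h$. Since $\phi$ is nondecreasing, the true failure event at this point contains

$$\{\sigma w_1\ge h/2,\ \sigma w_2\ge h'\},\qquad h'=h/2-1+\cos(h/2)\in(0,h/2).$$

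This event has probability $\delta^{\,b+o(1)}$, where $b=\frac12+2(h'/h)^2<1$.

*The order $R_C/\sigma$ in (3) is optimal.* Let $y=1-\cos z+\sigma w$ and $C=[\sigma s,\infty)$ with $s\ge1$. Then $R_C$ has order $s$, and the second derivative of $\log P_C$ at $0$ is $\Phi'(s)/(\sigma\Phi(-s))\ge s/\sigma$.

*The pieces must be linearized separately.* Let $y=z+\sigma w$ and $A=\{|y|\ge\sigma s\}$ with $s\ge2$. The second derivative of $\log P_A$ at $0$ is $(\mathbb E_Aw^2-1)/\sigma^2\ge(s^2-1)/\sigma^2$. So for small $\sigma$, inequality (3) fails for a union of two half-lines.

## VIII. CONCLUSION

For smooth systems with additive Gaussian noise, convex unsafe pieces and a feasible start, SCP can reach stationary points of the original chance-constrained problem with an iteration bound that is uniform in the noise level. For small noise, it does so in polynomial time.

Our constants are not optimized and we report no numerical experiments, so the practical value of the algorithm is untested. Other open directions are infeasible initial guesses, noise with state-dependent covariance, and polynomial running time beyond condition (4).

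## APPENDIX

### A. Proof of Theorem 1 (Convergence guarantees)

By a union bound, all linearizations are accurate with probability at least $1-\beta$. We work on this event and drop the index $j$ where possible.

*Feasibility and descent.* We argue by induction from Assumption 3. Only the case $\theta<0$ needs proof. Then $\hat c(d)<0$ and $|\hat g|\le2L$, so $|d|\le2L/\omega\le\Delta$. Using $\tau|d|\le\tau^2+|d|^2/4$, we obtain

$$c(z+d)-c(z)\le\hat g\cdot d+\tau|d|+\tfrac L2|d|^2\le\hat c(d)\le\theta.\tag{11}$$

Let $x=4\tau+4|d|^2$, which is at most $1$. Since $\hat R_i\omega\ge R_i(\Lambda+\frac14)+4\sigma$, every visible $i\in I_l$ satisfies

$$\sigma\log(P_i/\delta_l)+\sigma\nabla\log P_i\cdot d+\Lambda R_i|d|^2\le m_i(d)-\sigma x.$$

Because $\hat G_l(d)<0$, the exponential terms in (5) therefore sum to at most $\delta_le^{-x}$ over the visible pieces.

An invisible piece has $P_i<\eta$, hence $R_i>2\bar R$, and (6) applies. The bounds for the invisible pieces and the additive terms in (5) sum to at most

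$$2M\tau\eta+2\delta|d|^2\le\delta x/2.$$

Thus $\sum_{i\in I_l}P_i(z+d)\le\delta_l(e^{-x}+x/2)\le\delta_l$. This proves 1).

*Stationarity.* Let $d^*$ be an exact solution of Problem 3, with value $\theta^*\ge-s-\tau$. The functions in the maximum are smooth and convex. Hence there are weights $\alpha,\lambda_l\ge0$ with sum one, supported on the active functions, such that $d^*$ minimizes $\alpha\hat c+\sum_l\lambda_l\hat G_l$ over $Z-z$. For visible $i\in I_l$, set

$$\pi_i=\exp\big((m_i(d^*)-\hat G_l(d^*))/\sigma\big),\qquad\zeta_i=\lambda_l\pi_i,$$

and set $\zeta_i=0$ for the other pieces. The convex function

$$\mathcal L(d)=\alpha\hat c(d)+\sum_i\zeta_i\big(m_i(d)-\sigma\log\pi_i\big)$$

has the same value and gradient at $d^*$ as $\alpha\hat c+\sum_l\lambda_l\hat G_l$. Therefore $\mathcal L\ge\theta^*$ on $Z-z$.

Define $v$ and $\gamma$ by (7), and let $W=\alpha+\sum_i\zeta_iR_i\ge1$. Definition V.1 and $\sum_i\zeta_i\le1$ give

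$$\mathcal L(d)\le v\cdot d-\gamma+5\sigma\tau+W\tau|d|+\sqrt2\,W(\tau^2+\omega|d|^2).$$

Now divide $\alpha$, $\zeta$, $v$ and $\gamma$ by $W$, which yields the normalization of Definition VI.2. Since $\tau\le1/8$ and $\sigma\le1$, the normalized quantities satisfy

$$\gamma-v\cdot d\le s+7\tau+2\omega|d|^2\qquad\text{for all }d\in Z-z.$$

Let $h=\Pi_Z(z-v)-z$, so that $-v\cdot h\ge|h|^2$. Choosing $d=h/(4\omega)$ gives

$$\gamma+\frac{|h|^2}{8\omega}\le s+7\tau.$$

By (8), $\gamma\ge0$. Hence $z^j$ is $\varepsilon_j$-stationary.

*Cluster points.* By (11), $\sum_js_j\le\Gamma$, so $\varepsilon_j\to0$. Let a subsequence of the iterates converge to $\bar z$. The normalized multipliers are bounded, so they converge along a further subsequence. The functions $P_i$ are positive and $C^2$, and $\gamma$ is continuous in $(z,\zeta)$. Therefore $\bar z$ is $0$-stationary, and so it is a Fritz John point. This proves 2).

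*Rate.* Among the indices $J\le j<2J$, at least one has $s_j\le\Gamma/J$. For this index,

$$\varepsilon_j^2\le8\omega(\Gamma+7)/J.$$

Since $8\omega=2^{13}L^7\kappa$, this proves 3).

*Running time.* Under (4), both $j$ and $1/\tau_j$ are polynomially bounded by (9). Lemma 3 then covers step 2 of the algorithm. Its proof returns only visible pieces with $\hat P_i\ge\tau\eta/2$, so $\hat R_i=O(1/\sigma+\sqrt{\log(1/\tau)})$. Hence the logarithm of the Lipschitz constant of $\Theta$ on $Z-z$ is polynomially bounded. The ellipsoid method [21] then performs step 3 in polynomial time. This proves 4). $\square$

### B. Proof of Lemma 1

By (2b), the density has Gaussian decay in $y$, locally uniformly in $z$. By (2a) and (2c), the first two $z$-derivatives of $S$ grow at most linearly in $y$. So we may differentiate twice under the integral sign.

For any random variable $Y\ge0$, Jensen's inequality gives

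$$\mathbb E_AY\le\log\big(\mathbb Ee^Y/P_A\big).\tag{12}$$

Since $\mathbb Ee^{|w|_\infty^2/4}\le N2^{n/2}$, statement 1) follows. Statement 4) follows from 1), because (2c) gives $|w|_\infty\ge b/(L\sigma)$ on $A$.

Fix a unit vector $u\in\mathbb R^p$, and let

$$X=-\sigma\,\partial_uS=\sum_kw_k\cdot b_k,\qquad b_k=\nabla_zF_k\,u.$$

Each $b_k$ depends only on $w_1,\dots,w_{k-1}$, and $\sum_k|b_k|^2\le L^2$. Successive conditioning shows that $\mathbb E\exp(tX-\frac{t^2}2\sum_k|b_k|^2)=1$. Hence $\mathbb Ee^{tX}\le e^{t^2L^2/2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,1/(2L^2))$ gives $\mathbb Ee^{X^2/(4L^2)}\le\sqrt2$. By (12),

$$\mathbb E_AX^2\le4L^2R_A^2.$$

Statement 2) follows from $\sigma\,\partial_u\log P_A=\mathbb E_AX$ and $\nabla R_A=-\nabla\log P_A/(2R_A)$.

Finally, $\partial_u^2P_A=P_A\,\mathbb E_A[X^2/\sigma^2-\partial_u^2S]$, and (2a) gives $|\partial_u^2S|\le L^2/\sigma^2+L|w|_\infty/\sigma$. Therefore

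$$\frac{|\partial_u^2P_A|}{P_A}\le\frac{4L^2R_A^2+L^2}{\sigma^2}+\frac{2LR_A}\sigma\le\frac{7L^2R_A^2}{\sigma^2}.\qquad\square$$

### C. Proof of Proposition 1

The boundary of a convex set is null, so we may take $C$ closed. Let $\rho=16La=1/(2L^4)$ and

$$K=\{y\in C:\ |y-\bar y(z)|_\infty\le\rho\}.$$

This set stays fixed as the decision variable moves in the ball of radius $\Delta$ around $z$. Write $P=P_C$, $Q=P_K$, $T=P_{C\setminus K}$ and $R_T=R_{C\setminus K}$. Then

$$\log P=\log Q+\psi,\qquad\psi=\log(1+T/Q).$$

*Step 1: the part outside the box.* If $C\setminus K$ is null, then $\psi=0$ and this step is not needed. Otherwise Lemma 1 gives $\sigma R_T(z)\ge8a$. By the Lipschitz bound, $\sigma R_T\ge7a$ and $\sigma R_C\le3a$ throughout the ball. Thus $R_T\ge\frac73R_C\ge\frac73$ there, and

$$T/P=e^{R_C^2-R_T^2}\le e^{-0.8R_T^2}<0.02.$$

In particular, $K$ has positive volume, $R_K\le R_T$, and $R_K\le\frac43R_C$.

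Let $\varphi=\log T-\log Q$. Lemma 1 gives $\|\nabla^2\log P_A\|\le11L^2R_A^2/\sigma^2$ for every $A$. Hence $|\nabla\varphi|\le4LR_T/\sigma$ and $\|\nabla^2\varphi\|\le22L^2R_T^2/\sigma^2$. Also,

$$\nabla\psi=\frac TP\nabla\varphi,\qquad\nabla^2\psi=\frac TP\nabla^2\varphi+\frac{TQ}{P^2}\nabla\varphi\nabla\varphi^\top.\tag{13}$$

We have $1/\sigma\le R_T/(7a)$, and $x^3e^{-0.8x^2}\le0.17$ for $x\ge7/3$. Consequently, throughout the ball,

$$\|\nabla^2\psi\|\le\frac{38L^2R_T^2}{\sigma^2}e^{-0.8R_T^2}\le\frac{38\cdot0.17}{7}\,\frac{L^2}{a\sigma}\le\frac{32L^7}\sigma.\tag{14}$$

*Step 2: a pointwise inequality on the box.* Take $y,y'\in K$, and set $r=r(y,z)$, $r'=r(y',z+d)$ and $\xi=(y'-y,d)$. By (2c), $|r|_\infty\le L\rho=1/(2L^3)$. By (2a),

$$r'-r=\nabla r(y,z)\,\xi+q,\qquad\sum_k|q_k|\le\tfrac L2|\xi|^2.$$

Expanding $|r'|^2$ gives

$$\tfrac12|r'|^2\ge\tfrac12|r|^2+r\cdot\nabla r(y,z)\,\xi+\tfrac12|r'-r|^2-\tfrac L2|r|_\infty|\xi|^2.\tag{15}$$

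By (2b), $|\xi|^2\le2L^2|r'-r|^2+3L^2|d|^2$. Since $L^3|r|_\infty\le\frac12$, the total coefficient of $|r'-r|^2$ is nonnegative. Dividing by $\sigma^2$, we obtain

$$S(y',z+d)\ge S(y,z)+\nabla_yS(y,z)\cdot(y'-y)+b(y),$$

where

$$b(y)=\nabla_zS(y,z)\cdot d-\frac{3L^3}{2\sigma^2}|r(y,z)|_\infty|d|^2.$$

*Step 3: integration.* Apply Lemma 2 with $S_0=S(\cdot,z)$ and $S_1=S(\cdot,z+d)$. By Lemma 1, $\mathbb E_K\nabla_zS=-\nabla\log Q(z)$ and $\mathbb E_K|r|_\infty\le2\sigma R_K\le\frac83\sigma R_C$. Hence

$$\log Q(z+d)\le\log Q(z)+\nabla\log Q(z)\cdot d+\frac{4L^3R_C(z)}\sigma|d|^2.$$

By (14), $\psi(z+d)\le\psi(z)+\nabla\psi(z)\cdot d+16L^7|d|^2/\sigma$. Adding the two inequalities proves (3). $\square$

### D. Proof of Lemma 3

It suffices to obtain each estimate with probability $3/4$. Repetition and coordinatewise medians then give the required confidence, at a cost polynomial in $p$ and logarithmic in $M/\beta'$. The vector $\hat g$ is an average of $O(L^2/\tau^2)$ samples.

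By Lemma 1, conditionally on $y\in A$, the vector $\nabla_zF^\top w$ has mean $\sigma\nabla\log P_A$ and second moment at most $4L^2NR_A^2$. So $O(L^2N/\tau^2)$ conditional samples estimate this mean within $\tau R_A/4$, with probability $0.99$.

*Direct simulation.* Simulate a number of trajectories polynomial in $N$, $L$ and $1/(\tau\eta)$. Declare a piece invisible if its empirical frequency is below $\tau\eta/2$. By Chernoff's bound, a piece with $P_i<\tau\eta/4$ is declared invisible with high probability. For any other piece, the frequency is accurate within a factor $e^{\pm\tau/2}$ and there are enough conditional samples. Take $\hat P_i$ to be $e^{\tau/2}$ times the frequency.

This proves the first statement. It also proves the second when $\tau<\eta$, since then $1/(\tau\eta)<\tau^{-2}$.

*Locating a piece.* Now assume (4) and $\tau\ge\eta$. Put $H=a^2/\sigma^2$. Then $\eta=e^{-4H}$, and both $Ne^n$ and $12L$ are at most $e^H$. Fix a piece $C$, and use the notation of Appendix C.

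Minimize $|y-\bar y(z)|_\infty$ over $C$ to accuracy $\rho/4$ by the ellipsoid method. If the minimum is certified to exceed $\rho/2$, then Lemma 1 gives $P\le e^{-15H}\le\tau\eta$, and we declare the piece invisible.

Otherwise we obtain a point of $C$ within $3\rho/4$ of $\bar y(z)$. Shrinking the known ball of $C$ toward this point gives a ball of radius $r_0=\rho/(8B^2)$ inside $K$.

*Applying Fact 1.* Taking $d=0$ in (15) and using (2b) shows that $S(\cdot,z)$ is strongly convex on $K$, with modulus $1/(2L^2\sigma^2)$. Its oscillation on $K$ is at most $B'=N/\sigma^2$.

For $0<s\le1$, consider the sublevel set $\{y\in K:S\le\min_KS+s\}$. By strong convexity, it lies in a ball of radius $2L\sigma\sqrt s$. It also contains a ball of radius $r_0s/(2B')$, which we find by shrinking the ball above toward an $s/2$-minimizer. Comparison with the case $s=1$ bounds its conditional probability by $e\,(4L\sigma B'\sqrt s/r_0)^D$. This is below $1/8$ for $\sqrt s=r_0/(100LB')$.

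Since $K$ has diameter at most $\sqrt N$, Fact 1 applies in the stated time. It provides approximate conditional samples and an estimate $\hat Q$ of $Q$ within a factor $e^{\pm\tau/4}$.

*Removing the truncation.* If $T>0$, then $R_T^2\ge64H$, and so

$$T\le R_TT\le Ne^ne^{-R_T^2/2}\le e^{-31H}.$$

If $\hat Q<\tau\eta/2$, it follows that $P\le\tau\eta$, and we declare the piece invisible. Otherwise $Q\ge\eta^2/3\ge T$. By (13), both $T/Q$ and $\sigma|\nabla\psi|$ are then at most $12Le^{-23H}\le\tau/4$. Therefore $\hat P=e^{\tau/2}\hat Q$ and the sample mean of $\nabla_zF^\top w$ satisfy Definition V.1. $\square$

### E. Proof of Corollary 1

Suppose that the claim fails. Then there is a sequence of instances and $\varepsilon$-stationary points with

$$\sigma^2\log(1/\delta)\to0,\qquad\varepsilon\to0,\qquad\alpha\to0.$$

In particular, $\sigma\to0$. After passing to a subsequence, $z\to\bar z$ and $\zeta_iR_i\to b_i$, where $\sum_ib_i=1$. The trajectory $\bar y(\bar z)$ lies in the interior of no piece, since otherwise that piece would have $P_i\to1$.

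*Only pieces that touch the limit trajectory carry weight.* Feasibility gives $R_i^2\ge\log(1/\delta_l)$ for $i\in I_l$. Each vector of shares has entropy at most $\log M$. Hence (7) gives

$$\sum_i(\zeta_iR_i)(\sigma R_i)\le\varepsilon^2+\sigma\big(n+\log(NM)\big)+\sigma\sqrt{\log(1/\delta)}\longrightarrow0.$$

Fix $i$ with $b_i>0$, and write $R=R_i$. Then $\sigma R\to0$. By Lemma 1, $\bar y(z)$ is within $|\cdot|_\infty$-distance $2L\sigma R$ of $C_i$. So $\bar y(\bar z)$ is on the boundary of $C_i$.

*Gradients converge to normals.* The translated trajectory $y+u$ obeys (1) with decision variable $(z,u)$ and map $F(\cdot-u,z)+u$. This map satisfies Assumption 1 with a larger fixed constant. Define

$$g_i=\frac\sigma R\,\nabla_u\log\Pr(y+u\in C_i)\Big|_{u=0}=\frac1R\,\mathbb E_{C_i}\big[(I-\nabla_yF)^\top w\big].$$

By Lemma 1 these vectors are bounded, so we may assume that $g_i\to\bar g_i$.

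Let $y^\circ$ be the center of a $|\cdot|_\infty$-ball of radius $\varrho$ contained in $C_i$. Take $u=t(y^\circ-\bar y(z))$, where $t=B_1\sigma R$ and $B_1$ is a large constant. By convexity, the closure of $C_i$ contains the ball of radius $(B_1\varrho-2L)\sigma R$ around $\bar y(z)+u$. By (2c), we can therefore fix $B_1$ so that $\Pr(y+u\in C_i)\ge3/4$ along the tail of the sequence.

Proposition 1, applied to the translated system, gives

$$\log\frac3{4P_i}\le B_1R^2\big(g_i\cdot(y^\circ-\bar y(z))+o(1)\big).$$

Since $P_i\le1/2$, the left side is at least a fixed positive multiple of $R^2$. Hence $\bar g_i\cdot(y^\circ-\bar y(\bar z))>0$ for every interior point $y^\circ$. So $-\bar g_i$ is a nonzero outer normal of $C_i$ at $\bar y(\bar z)$.

*Conclusion.* The Jacobians of $F$ at $y$ and at $\bar y(z)$ differ by $O(\sigma|w|)$. Since $\nabla\bar y=(I-\nabla_yF)^{-1}\nabla_zF$, Lemma 1 gives

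$$\frac\sigma R\nabla\log P_i=\nabla\bar y(z)^\top g_i+O(\sigma R).$$

The pieces with $b_i=0$ contribute $o(1)$ to $v$, again by Lemma 1. Passing to the limit in Definition VI.2, we obtain

$$\sum_{i:\,b_i>0}b_i\,\bar g_i\cdot\nabla\bar y(\bar z)(z'-\bar z)\ge0\qquad\text{for all }z'\in Z.$$

This contradicts (10). $\square$
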